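# Polynomial-Time Decoding of Raw Client Data from the Parity Datasets of Coded Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CodedFedL scheme of Prakash et al., a client embeds its records with random Fourier features, multiplies them by a secret random matrix, and uploads the product as parity data. We ask whether the server can efficiently recover the records from this upload. With enough features, it can. Consider any $m$ records in $\mathbb R^d$ whose kernel matrix has its least eigenvalue bounded below. From $2m$ parity rows, a polynomial-time decoder recovers every record that can be reached from a known point in $h$ hops through the dataset, each at most $R$ bandwidths long. It needs $h(m^2+d)e^{R^2}$ features, up to a factor polynomial in $\log m$, the diameter, and the conditioning and accuracy parameters. The records need not be random or linearly independent, and the parity may be rounded to logarithmically many bits. No change of the secret linear code prevents decoding, because the row space alone suffices when the number of features is polynomial. We also show that the exponent $R^2$, including its constant, is optimal for statistical query decoders.

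## I. Introduction

Federated learning trains a shared model while clients keep their records. Over wireless networks, slow clients delay every round. CodedFedL [1] addresses this with a one-time upload. Each client embeds its records with random Fourier features [2] and sends the server random linear combinations of the embedded records. The server uses this parity dataset in place of gradients that arrive late.

The coefficients of these combinations stay with the client. For plain linear regression, this secrecy has a real effect. With a Gaussian encoding matrix, the law of the parity depends only on a weighted second-moment matrix, which many datasets share. The embedding changes the situation, because it places every record on a manifold that the server knows. We therefore ask: *which records can the server compute from the parity in polynomial time, without knowing the encoding matrix?*

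**Decoder Overview:** The answer is governed by the kernel. Two points $R$ bandwidths apart have kernel value $e^{-R^2/2}$, and random Fourier features resolve that value once their number is of order $e^{R^2}$. The same factor is the cost of decoding one point starting from the other.

- *Decoding Worst-Case Data:* Theorem 1 recovers all records linked to a known point by short hops, and outputs no false records. The only nondegeneracy required of the data is a lower bound on the least eigenvalue of the kernel matrix.
- *Number of Features:* The requirement scales as $m^2+d$. For $m\le\sqrt d$ and constant values of the other parameters, this is optimal up to logarithms.
- *Arbitrary Codes:* With polynomially many features, the row space of the embedded data suffices (Corollary 1).
- *Limits of Efficient Decoding:* A statistical query decoder cannot replace $e^{R^2}$ by $e^{(1-a)R^2}$ for any fixed $a>0$ (Theorem 2).

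**Related Works:** The privacy analysis in [1] uses [3] to assign a budget to one entry of the embedded matrix. It does not consider reconstruction. Rényi privacy bounds for Gaussian mixing [4] require added noise or a data matrix of full column rank, and the latter fails when features outnumber records. Leakage from parity data motivated the protocols in [5]. Unknown mixtures have also been attacked empirically by independent component analysis [6].

The closest reconstruction result is that of Iurada et al. [7]. For other activations and $m=O(d)$ random records, they show that with $\omega(md\log^2d)$ features, any dataset with the same feature span consists of near-copies of true records. Tansley et al. [8] give finite-width guarantees for the global minimizer of a nonconvex reconstruction loss. Neither proves a polynomial running time. The efficient algorithms in [9]–[11], for gradient inversion and vector-valued two-layer networks, impose rank conditions on the unknown vectors or on low-order tensors formed from them. Our hypothesis implies no such condition at any fixed order.

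Li and Liu [12] introduced implicit representations of high-order moments. Diakonikolas and Kane [13] extended them to learn predictors for positive sums of cosines, and to recover Gaussian means separated by order $\sqrt{\log m}$; see also [14] for density estimation. Our test functions follow their idea of iterated projection. We then recover the individual points, with no growing separation and at a feature count of order $m^2+d$.

Reading points from joint eigenvalues is the idea of ESPRIT [15]. That method and its high-dimensional relative [16] use frequencies arranged in shifted copies, which the parity does not provide. Our candidate generator combines the matrix Bayes rule of Warmuth and Kuzmin [17], Tropp's use [18] of Lieb's theorem [19], and Solomonoff's bound for mixture prediction [20]. Learning one high-frequency cosine is known to be hard for statistical queries [21], and under lattice assumptions when there is noise [22]. Theorem 2 uses the average-correlation method of [23] to identify the exponent.

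Section II gives the setup and Section III describes the decoder. Sections IV and V state its guarantee and the lower bound, and Section VI concludes. Proofs are in the Appendices.

**Table I: Main notations**

| Symbol | Meaning |
|---|---|
| $m,\ d$ | number and dimension of the records |
| $q,\ u$ | number of features and of parity rows |
| $\lambda$ | lower bound on the spectrum of the kernel matrix |
| $\kappa$ | bound on the condition number of the weighted code |
| $\rho$ | diameter bound |
| $R,\ h$ | length and number of hops |

## II. Problem Setup and Server Model

### A. Parity Datasets

A client holds records $x_1,\dots,x_m\in\mathbb R^d$. Lengths are measured in units of the kernel bandwidth. For independent $\omega\sim\mathcal N(0,I_d)$ and $\delta$ uniform on $(0,2\pi]$, let
$$c_x=\sqrt2\cos(\omega^\top x+\delta),\qquad\text{so that}\qquad \mathbb E[c_xc_{x'}]=e^{-\|x-x'\|^2/2}.$$
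Write $\mathbf c=(c_{x_1},\dots,c_{x_m})^\top$. The kernel matrix is $K=\mathbb E[\mathbf c\mathbf c^\top]$.

The public seed specifies independent copies $(\omega_s,\delta_s)$, $s\in[q]$, which give vectors $\mathbf c_s$. The embedded data and the parity are
$$\widehat X=q^{-1/2}[\mathbf c_1,\dots,\mathbf c_q],\qquad \breve X=GW\widehat X.$$
Here $G\in\mathbb R^{u\times m}$ is the secret encoding matrix and $W$ is a diagonal weight matrix. The records, $G$ and $W$ are independent of the seed, and we treat them as fixed.

### B. Server Model

The server knows the seed, the number $m$, a starting point $z_0\in\mathbb R^d$, and the parameters in the following assumptions. The starting point may be the origin or a public example.

- *Assumption 1:* $K\succeq\lambda I$, where $0<\lambda\le1$.
- *Assumption 2:* $u\ge m$, and the singular values of $GW$ lie in $[\varsigma/\kappa,\varsigma]$.
- *Assumption 3:* The set $\{z_0,x_1,\dots,x_m\}$ has diameter at most $\rho-1$.

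Column $s$ of $\sqrt q\,\breve X/\varsigma$ is received with an error of norm at most $q^{-1/2}$. This error may be any fixed function of $(\omega_s,\delta_s)$, the records and the code. In particular, entries may be rounded to $O(\log(qu))$ bits.

A record $x$ is *$(R,h)$-reachable* if there is a sequence $z_0,x_{k_1},\dots,x_{k_i}=x$ with $i\le h$ whose consecutive points are at distance at most $R$. We may assume $R\le\rho$ and $h\le m$.

*Remark 1.* For the Gaussian and $\pm1$ codes of [1] with $u\ge2m$, the singular values of $G$ lie between constant multiples of $\sqrt u$, except with probability $e^{-\Omega(u)}$ [24]. Then $\kappa=O(1/\min_kW_{kk})$. The load allocation of [1] makes $u$ at least the expected number of missing records across all clients. Hence $u\ge2m$ holds whenever the parity replaces two clients' worth of data.

## III. Proposed Decoding Scheme

For a target accuracy $\epsilon$ and failure probability $\alpha$, set
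$$\epsilon_0=\min\Big\{\frac\epsilon3,\frac{\sqrt\lambda}{10},\frac1{3\rho}\Big\},\quad r=R+3\epsilon_0,\quad \chi=2\kappa,\quad \mu=\frac{\lambda}{\chi^2},$$
$$\Lambda=2+\log_2\frac{me^{\rho^2}}{\lambda},\qquad \zeta=\frac{\epsilon_0}{50\chi^3},\qquad \gamma=\frac{\mu\zeta^2}{24\Lambda}.$$
Let $T=2^p$ be the least power of two with $T\ge\max\{1,r^4/\gamma\}$. A *batch* consists of
$$n=\big\lceil 10^3\,T e^{r^2}(m^2+d)/(\mu\gamma)^2\big\rceil \tag{1}$$
unused columns. We write $\widehat{\mathbb E}$ for the average over a batch.

### A. Preprocessing and Anchoring

The server takes the first $n_0=\lceil16(m/\lambda)\ln(2m/\alpha)\rceil$ columns and computes their top $m$ left singular vectors. It projects all later columns onto these vectors. By Appendix E, with probability at least $1-\alpha/2$ the later columns become independent copies of a vector $\tilde y$ satisfying
$$y=A\mathbf c,\qquad \|\tilde y-y\|\le q^{-1/2},\qquad \chi^{-2}I\preceq AA^\top\preceq I, \tag{2}$$
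where $A$ is an unknown $m\times m$ matrix.

Sections III-B to III-D describe one *local run* around an anchor $z$, which is assumed to be within $\rho$ of every record. Replacing $\delta$ by $\delta+\omega^\top z$ modulo $2\pi$ preserves the law of $(\omega,\delta)$ and translates the records by $-z$. We therefore take the anchor to be the origin.

Define
$$\Sigma=AKA^\top\succeq\mu I,\quad D_j=\operatorname{diag}(x_{1j},\dots,x_{mj}),\quad N_j=A^{-\top}D_jA^\top,\quad \beta_k=A^{-\top}e_k.$$
Then
$$N_j\beta_k=x_{kj}\beta_k,\qquad \beta_k^\top y=c_{x_k},\qquad \beta_k^\top\Sigma\beta_k=1,\qquad 1\le\|\beta_k\|\le\chi. \tag{3}$$
The records are thus the joint eigenvalues of the *coordinate operators* $N_1,\dots,N_d$, which the server will estimate.

### B. Test Function Construction

The server splits each frequency into $T$ increments. It draws standard Gaussian vectors $g_1,\dots,g_T$, with average $\bar g$, and sets $\xi_t=g_t-\bar g+\omega/\sqrt T$. The $\xi_t$ are independent standard Gaussian vectors, and $\omega=T^{-1/2}\sum_t\xi_t$. For $t\le T$, define
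$$\Psi_t=\sqrt2\operatorname{Re}\Big[e^{-\mathrm i\delta}\bigotimes_{t'=1}^t(1,-\mathrm i\xi_{t'})\Big],\qquad v(x)=(1,x/\sqrt T)\in\mathbb R^{d+1}.$$
Each entry of $\Psi_t$ is a distinct multilinear Gaussian monomial times a factor $\sqrt2\cos(\delta+l\pi/2)$ with $l$ an integer. The entries are therefore orthonormal. Averaging over $\delta$ and then over each increment gives
$$\mathbb E[c_x\Psi_t]=e^{-\|x\|^2/2}\,v(x)^{\otimes t}. \tag{4}$$

For $i=0,\dots,p$, the server does the following.

**Step 1:** Set $F_i=U_{i-1}\otimes U_{i-1}$, or $F_0=I_{d+1}$ if $i=0$.

**Step 2:** On a new batch, compute an orthonormal basis $V_i$ of the column space of $\widehat{\mathbb E}[F_i^\top\Psi_{2^i}\tilde y^\top]$. Set $U_i=F_iV_i$.

Each $U_i$ has at most $m$ columns, and they are orthonormal. Only the $V_i$ are stored. Applying $U_i^\top$ to a product tensor takes polynomial time, by recursion on its two halves.

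Put $U=U_p$, and define
$$\psi=U^\top\Psi_T,\qquad B=\mathbb E[\psi y^\top],\qquad \Delta=\Sigma-B^\top B.$$
The entries of $\psi$ are our orthonormal test functions. The quantity $b^\top\Delta b$ is the squared $L^2$ distance from $b^\top y$ to their span.

**Lemma 1.** For each $k$ with $\|x_k\|\le r$, we have $\beta_k^\top\Delta\beta_k\le\gamma$ with probability at least $0.95$.

### C. Coordinate Operator Estimation

Index the coordinates of $\mathbb R^{d+1}$ by $0,\dots,d$. Let
$$L_j=T^{-1/2}\sum_{t=1}^T(e_je_0^\top)_t,\qquad \psi_j=U^\top L_j\Psi_T,$$
where the subscript $t$ means action on the $t$-th tensor factor. The product rule gives $L_jv(x)^{\otimes T}=\partial_j\big(v(x)^{\otimes T}\big)$. Each $\psi_j$ can be computed from $T$ product tensors.

On one more batch, the server computes $\widehat\Sigma=\widehat{\mathbb E}[\tilde y\tilde y^\top]$, $\widehat B=\widehat{\mathbb E}[\psi\tilde y^\top]$ and $\widehat C_j=\widehat{\mathbb E}[\tilde y\psi_j^\top]$. It sets
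$$\widehat N_j=\widehat\Sigma^{-1}\widehat C_j\widehat B,\qquad \Theta=\frac{2\Lambda}{\mu}\Big((1+6\gamma)\widehat\Sigma-\widehat B^\top\widehat B\Big).$$

**Lemma 2.** For every $U$, with probability at least $0.95$, the matrix $\widehat\Sigma$ is invertible and
$$\sum_j(\widehat N_j-N_j)^\top(\widehat N_j-N_j)\preceq\Theta,\qquad 2\Lambda\gamma I\preceq\Theta\preceq\frac{2\Lambda}\mu(\Delta+11\gamma\Sigma). \tag{5}$$

*Remark 2.* The estimates $\widehat N_j$ may be badly wrong on distant records. The matrix $\Theta$ is a computable bound on their error in each direction, and it is small on $\beta_k$ when $x_k$ is near the anchor. This lets the server decode part of a dataset while the rest is out of reach.

### D. Candidate Generation and Verification

Diagonalizing a random combination of the $\widehat N_j$ would require errors polynomially small in $m$ and $d$. To avoid that cost, the server first looks for an inner product in which the operators are nearly symmetric. It finds symmetric matrices $Q,H_1,\dots,H_d$ with
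$$\frac{I}{2\chi^2}\preceq Q\preceq2I,\qquad \pm H_j\preceq2\rho Q,\qquad \sum_j(H_j-Q\widehat N_j)^\top(H_j-Q\widehat N_j)\preceq4\Theta. \tag{6}$$
By a Schur complement, this is a semidefinite program. Set
$$S_j=Q^{-1/2}H_jQ^{-1/2},\qquad M=2\rho,\qquad \eta=8\chi^2\zeta,\qquad p_\pm(\theta)=\frac12\pm\frac{\theta}{4M}.$$

The server generates a candidate by a random walk on symmetric matrices. Starting from $\Xi=0$, it repeats the following for $i=1,\dots,n_w$, where $n_w=\lceil3dM^2\ln(2m)/\eta^2\rceil$.

**Step 1:** For all $j\in[d]$, compute
$$Z_j^\pm=\operatorname{tr}\exp\big(\Xi+\ln p_\pm(S_j)\big),\qquad z_j^{(i)}=2M\,\frac{Z_j^+-Z_j^-}{Z_j^++Z_j^-}.$$

**Step 2:** Draw $j$ uniformly, and draw a sign $\pm$ with probability $p_\pm(z^{(i)}_j)=Z_j^\pm/(Z_j^++Z_j^-)$. Add $\ln p_\pm(S_j)$ to $\Xi$.

The candidate is $z^{(I)}$, for an independent uniform index $I\in[n_w]$.

**Lemma 3.** Let $S_1,\dots,S_d$ be symmetric $m\times m$ matrices of norm at most $M$, and let $0<\eta\le M$. Suppose that $x\in[-M,M]^d$ and a unit vector $b$ satisfy $\sum_j\|(S_j-x_jI)b\|^2\le\eta^2$. Then $\|z^{(I)}-x\|\le4\eta$ with probability at least $1/(14m^3)$.

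The local run generates $50m^3$ independent candidates. It outputs each candidate $z$ that passes the test
$$\lambda_{\min}\Big(\Theta+\sum_j(\widehat N_j-z_jI)^\top(\widehat N_j-z_jI)\Big)\le\frac{\epsilon_0^2}{2\chi^2}. \tag{7}$$
If $\widehat\Sigma$ is singular, or (6) is not solved within a polynomial time limit, the run outputs nothing.

**Claim.** With probability at least $0.95$, every output of a local run is within $\epsilon_0$ of a record. For each record within $r$ of the anchor, with probability at least $0.87$ some output is within $\epsilon_0$ of it.

### E. Propagation

The decoder starts with the anchor set $\{z_0\}$ and performs $h$ rounds. In each round it makes $n_{\rm rep}=\lceil4\ln(4m^3/\alpha)\rceil$ independent local runs at every anchor. Each round uses new batches, which are shared among its anchors.

An output is *kept* if more than half of the runs at its anchor have an output within $2\epsilon_0$ of it. The next anchor set is a maximal subset of the kept points with pairwise distances greater than $6\epsilon_0$. The decoder aborts if this set has more than $m$ points. Otherwise it continues, and it returns the last anchor set.

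## IV. Analyzing the Decoder

Running times count real arithmetic operations, elementary functions and standard matrix factorizations.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let Assumptions 1–3 hold, let $\epsilon,\alpha\in(0,1/4]$, and suppose that
$$q\ \ge\ h\,(m^2+d)\,e^{R^2}\Big(\frac{\rho\,\kappa\,\ln(m/\alpha)}{\lambda\,\epsilon}\Big)^{C_0}. \tag{8}$$
Then the decoder runs in time polynomial in $q$ and $u$. With probability at least $1-\alpha$, its outputs are within $\epsilon$ of distinct records, and these records include every $(R,h)$-reachable one.

The error $\epsilon$ is in the Euclidean norm of the whole record. If the records lie on a known grid of spacing greater than $2\epsilon$, as quantized images do, rounding recovers them exactly.

The next result removes the dependence on the code.

**Corollary 1.** Let Assumptions 1 and 3 hold, and suppose that the server receives only the row space of $\widehat X$. Then the conclusion of Theorem 1 holds with $\kappa=2\sqrt{m/\lambda}$ in (8), after enlarging $C_0$. In particular, it holds for the exact parity under every matrix $GW$ of rank $m$.

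*Remark 3.* Fix $a$, $R$, $\kappa$, $\epsilon$ and $\alpha$, and draw $m\le d^a$ records uniformly from the sphere of radius $R$ about $z_0=0$. For any fixed integer $i>2a$, expanding the kernel gives
$$K\succeq \frac{e^{-R^2}}{i!}\big[(x_k^\top x_l)^i\big]_{k,l}.$$
With high probability the off-diagonal inner products are $O(\sqrt{\log d/d})$. The right side is then diagonally dominant, and $\lambda$ is a positive constant. Thus $(m^2+d)\operatorname{polylog}(m)$ features reveal every record, even when $m$ far exceeds $d$.

For $m\le\sqrt d$ and small $\epsilon$, this is optimal up to logarithms. If $q\le d/2$, the component of a record orthogonal to all frequencies has norm of order $R$. Reversing its sign changes neither the parity nor the law of the record.

## V. Limits of Efficient Decoding

A *statistical query decoder* with tolerance $\tau$ adaptively chooses functions of a frequency, a phase and the corresponding parity column, with values in $[-1,1]$. It receives their expectations up to an adversarial error $\tau$. This models methods based on averages over about $\tau^{-2}$ columns.

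**Theorem 2.** Let $d\ge4$, $R\ge1$ and $a\in(0,1/2]$. Suppose that each record is either known to the server or equal to $t+w_k$. Here the offsets $w_k$ are known, and $t$ is uniform on the sphere of radius $R$. Let the parity be exact, and reveal $GW$ as well.

Consider a decoder that makes $n_Q$ queries of tolerance $\tau=2e^{-(1-a)R^2/2}$ and outputs at most $m$ points. There is a valid oracle for which the probability that some output is within $R/2$ of some unknown record is at most
$$6n_Q\,e^{R^2-a^2d/4}+m^2e^{-3d/8}.$$

Take $z_0=w_1=0$, so that $t$ is a record one hop away. For fixed $a$, polynomial $m$ and $R^2=o(d)$, averages over order $e^{(1-a)R^2}$ columns cannot find it without exponentially many queries. Theorem 1 finds it with $e^{R^2}$ times a polynomial number of columns.

## VI. Conclusion

A secret linear code does not protect records that have been embedded with enough random Fourier features. The server can move through the dataset along the kernel values that the features resolve, up to polynomial factors, and decode each record it meets.

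The constant $C_0$ is large, and Theorem 1 does not cover the experimental sizes of [1], where $m=400$ and $q=2000$. We do not know whether $m^2$ can be lowered to $m$. The decoder also requires $u\ge m$. It therefore does not apply to a securely aggregated parity with fewer rows than the total number of records, and decoding in that regime remains open.

## Appendix A: Proof of Lemma 1

We start with a sampling bound. Let $f$ be a square-integrable vector function of $(\xi_1,\dots,\xi_T,\delta)$, and let $\Pi$ be a matrix with $m$ columns. If both are fixed before the batch is drawn, then
$$\mathbb E\big\|\widehat{\mathbb E}[f(\Pi\tilde y)^\top]-\mathbb E[f(\Pi y)^\top]\big\|_F^2\le\frac2n\big(\sup\|\Pi y\|^2+\|\Pi\|^2\big)\,\mathbb E\|f\|^2. \tag{9}$$
The first term bounds the variance with exact columns. The second bounds the effect of rounding, by Jensen's inequality, (2) and $n\le q$.

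Fix $k$ with $\|x_k\|\le r$. Write $v=v(x_k)$ and $\bar v=v/\|v\|$. At level $i$, the vector $\widehat{\mathbb E}[F_i^\top\Psi_{2^i}\tilde y^\top]\beta_k$ lies in the column space of $V_i$. Let $\varepsilon_i$ be its distance from $e^{-\|x_k\|^2/2}F_i^\top v^{\otimes2^i}$.

The vector $F_i^\top\Psi_{2^i}$ has at most $m^2+d$ entries, which are orthonormal. By (3), (4), and (9) with $\Pi=\beta_k^\top$,
$$\mathbb E\varepsilon_i^2\le\frac{2(2+\chi^2)(m^2+d)}n\le\frac{6(m^2+d)}{\mu n}.$$

Let $\pi_i=1-\|U_i^\top\bar v^{\otimes2^i}\|^2$, with $\pi_{-1}=0$. The vector $F_i^\top\bar v^{\otimes2^i}$ has squared norm $(1-\pi_{i-1})^2$. Since $\|v\|\ge1$, its squared distance from the column space of $V_i$ is at most $e^{r^2}\varepsilon_i^2$. Therefore
$$\pi_i\le2\pi_{i-1}+e^{r^2}\varepsilon_i^2,\qquad\text{and so}\qquad \mathbb E\pi_p\le\frac{12\,Te^{r^2}(m^2+d)}{\mu n}\le\frac\gamma{40}.$$
By Markov's inequality, $\pi_p\le\gamma/2$ with probability at least $0.95$. On this event, (4) and the inequality $\ln(1+s)\ge s-s^2/2$ for $s\ge0$ give
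$$\beta_k^\top\Delta\beta_k=1-e^{-\|x_k\|^2}\Big(1+\frac{\|x_k\|^2}T\Big)^T(1-\pi_p)\le\frac{r^4}{2T}+\pi_p\le\gamma.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

**Step 1: Exact identities.** Define
$$c_{x,j}=(\partial_{x_j}+x_j)c_x,\qquad y^{(j)}=A(c_{x_1,j},\dots,c_{x_m,j})^\top,\qquad C_j=\mathbb E[y\psi_j^\top].$$
For any smooth $f$, we have $(\partial_j+x_j)(e^{-\|x\|^2/2}f)=e^{-\|x\|^2/2}\partial_jf$. Applying this to (4) and to the kernel gives
$$\mathbb E[y^{(j)}\psi^\top]=C_j,\qquad \mathbb E[y^{(j)}y^\top]=AKD_jA^\top=\Sigma N_j, \tag{10}$$
$$\mathbb E[c_{x_k,i}\,c_{x_l,j}]=(\mathbb 1_{i=j}+x_{kj}x_{li})K_{kl}. \tag{11}$$

**Step 2: A bound independent of $d$.** Let $b_1,\dots,b_d\in\mathbb R^m$, and put $a_j=A^\top b_j$. By (11) and the Cauchy–Schwarz inequality,
$$\mathbb E\Big(\sum_jb_j^\top y^{(j)}\Big)^2=\sum_ja_j^\top Ka_j+\sum_{i,j}(D_ja_i)^\top K(D_ia_j)\le\sum_ia_i^\top\Big(K+\sum_jD_jKD_j\Big)a_i.$$
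Write $K=\sum_{i\ge0}K^{(i)}$, where the positive semidefinite matrix $K^{(i)}$ has entries
$$K^{(i)}_{kl}=e^{-(\|x_k\|^2+\|x_l\|^2)/2}\,(x_k^\top x_l)^i/i!.$$
Then $\sum_jD_jKD_j=\sum_iiK^{(i)}$, and $\operatorname{tr}\sum_i2^iK^{(i)}=\sum_ke^{\|x_k\|^2}\le me^{\rho^2}$. Put $J=\Lambda-2$. Since $i\le J+2^{i-J}$,
$$\sum_jD_jKD_j\preceq JK+2^{-J}me^{\rho^2}I=JK+\lambda I\preceq(J+1)K.$$
Hence $\mathbb E(\sum_jb_j^\top y^{(j)})^2\le\Lambda\sum_jb_j^\top\Sigma b_j$. For a square-integrable scalar $g$, choose $b_j=\Sigma^{-1}\mathbb E[y^{(j)}g]$ and apply Cauchy–Schwarz again. This gives
$$\sum_j\big\|\Sigma^{-1/2}\mathbb E[y^{(j)}g]\big\|^2\le\Lambda\,\mathbb Eg^2. \tag{12}$$

We use (12) twice, together with (10). Taking $g=w^\top\psi$ shows that the vertical stack of the matrices $\Sigma^{-1/2}C_j$ has norm at most $\sqrt\Lambda$. Taking $g=b^\top y-(Bb)^\top\psi$ shows that
$$\sum_j\big\|\Sigma^{1/2}(N_j-\Sigma^{-1}C_jB)b\big\|^2\le\Lambda\,b^\top\Delta b. \tag{13}$$

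**Step 3: Sampling errors.** For any tensor $w$,
$$\sum_j\|L_j^\top w\|^2\le\sum_t\sum_j\|(e_0e_j^\top)_tw\|^2\le T\|w\|^2.$$
Thus $\sum_j\mathbb E\|\psi_j\|^2\le Tm$. We also have $\mathbb E\|\psi\|^2\le m$ and $\|\Sigma^{-1/2}y\|^2=\mathbf c^\top K^{-1}\mathbf c\le2m/\lambda$. By (9) with $\Pi=\Sigma^{-1/2}$,
$$\mathbb E\|(\widehat B-B)\Sigma^{-1/2}\|_F^2\le\frac{6m^2}{\mu n},\qquad \mathbb E\sum_j\|\Sigma^{-1/2}(\widehat C_j-C_j)\|_F^2\le\frac{6Tm^2}{\mu n}.$$

With exact columns, the mean squared Frobenius norm of $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I$ is at most $2m^2/(\lambda n)$. Rounding changes this matrix by at most $4\sqrt m/(\mu\sqrt n)$ in Frobenius norm. Its mean squared norm is therefore at most $36m^2/(\mu^2n)$.

The three bounds sum to at most $48Tm^2/(\mu^2n)\le\gamma^2/20$. With probability at least $0.95$, all three errors therefore have norm at most $\gamma$. We work on this event, on which $\widehat\Sigma$ is invertible.

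**Step 4: Combining the errors.** The stack of the matrices $\Sigma^{1/2}\widehat N_j\Sigma^{-1/2}$ is the product of three factors: $I_d\otimes(\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2})$, the stack of the $\Sigma^{-1/2}\widehat C_j$, and $\widehat B\Sigma^{-1/2}$. Their population versions have norms at most $1$, $\sqrt\Lambda$ and $1$. Since $\gamma\le1/16$, the product differs from its population version by at most
$$\frac{(\sqrt\Lambda+\gamma)(1+\gamma)}{1-\gamma}-\sqrt\Lambda\le4\gamma\sqrt\Lambda.$$
Together with (13) and $\Sigma\succeq\mu I$, this gives
$$\sum_j\|(\widehat N_j-N_j)b\|^2\le\frac{2\Lambda}\mu\,b^\top(\Delta+16\gamma^2\Sigma)b\le\frac{2\Lambda}\mu\,b^\top(\Delta+\gamma\Sigma)b.$$
Finally, $\widehat\Sigma-\widehat B^\top\widehat B-\Delta$ lies between $\pm4\gamma\Sigma$, and $\widehat\Sigma$ lies between $(1\pm\gamma)\Sigma$. Hence
$$\Delta+\gamma\Sigma\preceq(1+6\gamma)\widehat\Sigma-\widehat B^\top\widehat B\preceq\Delta+11\gamma\Sigma,$$
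and (5) follows. $\blacksquare$

## Appendix C: Proof of Lemma 3

Lieb's theorem [19] states that, for symmetric $\Xi$, the map $f(X)=\operatorname{tr}\exp(\Xi+\ln X)$ is concave on positive definite matrices. Since $p_+(S_j)+p_-(S_j)=I$,
$$Z_j^++Z_j^-\le2f(I/2)=\operatorname{tr}e^{\Xi}.$$
Each sign is therefore drawn with probability at least $Z_j^\pm/\operatorname{tr}e^\Xi$.

Let $\mathbb Q$ be the law of the sequence of indices and signs $(j_i,s_i)_{i\le n_w}$. The lower bounds on the transition probabilities telescope. Using also $\operatorname{tr}e^\Xi\ge e^{b^\top\Xi b}$, we obtain
$$\mathbb Q\big((j_i,s_i)_i\big)\ge\frac{d^{-n_w}}m\exp\Big(\sum_ib^\top\ln p_{s_i}(S_{j_i})\,b\Big). \tag{14}$$

Let $\mathbb P$ be the law under which the steps are independent, $j_i$ is uniform, and the sign has probabilities $p_\pm(x_{j_i})$. Write $\operatorname{kl}(\theta,\theta')$ for the relative entropy from the two-point law $p_\pm(\theta)$ to $p_\pm(\theta')$. Pinsker's inequality and the $\chi^2$ upper bound give
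$$\operatorname{kl}(\theta,\theta')\ge\frac{(\theta-\theta')^2}{8M^2},\qquad\quad \operatorname{kl}(\theta,\theta')\le\frac{(\theta-\theta')^2}{3M^2}\quad\text{if }|\theta'|\le M.$$
Let $\nu_j$ be the spectral measure of $S_j$ at $b$. By hypothesis, $\sum_j\int(x_j-\theta)^2\,d\nu_j(\theta)\le\eta^2$. So (14) implies
$$D(\mathbb P\|\mathbb Q)\le\ln m+\frac{n_w}d\sum_j\int\operatorname{kl}(x_j,\theta)\,d\nu_j(\theta)\le\ln m+\frac{n_w\eta^2}{3dM^2}. \tag{15}$$
The chain rule for relative entropy gives
$$D(\mathbb P\|\mathbb Q)=\sum_i\mathbb E_{\mathbb P}\,\frac1d\sum_j\operatorname{kl}\big(x_j,z_j^{(i)}\big)\ge\frac{n_w}{8dM^2}\,\mathbb E_{\mathbb P}\|z^{(I)}-x\|^2.$$
By the choice of $n_w$, these bounds yield $\mathbb E_{\mathbb P}\|z^{(I)}-x\|^2\le16\eta^2/3$. The event $E=\{\|z^{(I)}-x\|\le4\eta\}$ therefore has $\mathbb P(E)\ge2/3$.

Data processing gives $D(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\ln(1/\mathbb Q(E))-\ln2$. The right side of (15) is at most $\ln m+\ln(2m)+1/3$. Thus $\ln(1/\mathbb Q(E))\le3\ln(2m)+1/2$, and $\mathbb Q(E)\ge1/(14m^3)$. $\blacksquare$

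## Appendix D: Proof of the Claim

Assume (5), which holds with probability at least $0.95$.

*Every output is near a record.* Let $z$ pass (7), with unit eigenvector $b$. By (5),
$$\sum_j\|(N_j-z_jI)b\|^2\le2\sum_j\|(\widehat N_j-z_jI)b\|^2+2b^\top\Theta b\le\epsilon_0^2/\chi^2.$$
Put $a=A^\top b$, so that $\|a\|\ge1/\chi$. Since $A^\top N_j=D_jA^\top$ and $\|A\|\le1$, we get
$$\sum_ka_k^2\|x_k-z\|^2\le\epsilon_0^2\|a\|^2.$$
Some record is therefore within $\epsilon_0$ of $z$.

*The program can be solved.* Take $Q=AA^\top$ and $H_j=AD_jA^\top=QN_j$. Then $\chi^{-2}I\preceq Q\preceq I$ and $\pm H_j\preceq\rho Q$. By (5), the last sum in (6) is at most $\Theta$. Since $\Theta\succeq2\Lambda\gamma I$, every constraint has inverse-polynomial slack. The coefficients and the feasible set are polynomially bounded. The ellipsoid method therefore finds a feasible point in polynomial time.

*Nearby records are found.* Let $\|x_k\|\le r$, and assume also the event of Lemma 1. Then $\beta_k^\top\Theta\beta_k\le24\Lambda\gamma/\mu=\zeta^2$. For any solution of (6),
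$$(H_j-x_{kj}Q)\beta_k=(H_j-Q\widehat N_j)\beta_k+Q(\widehat N_j-N_j)\beta_k.$$
Stacked over $j$, each term on the right has norm at most $2\zeta$. Moreover, $\|Q^{-1/2}\|\le\sqrt2\chi$ and $\|Q^{1/2}\beta_k\|\ge1/(\sqrt2\chi)$. So the unit vector $b$ along $Q^{1/2}\beta_k$ satisfies
$$\sum_j\|(S_j-x_{kj}I)b\|^2\le(8\chi^2\zeta)^2=\eta^2.$$

By Lemma 3, some candidate $z$ has $\|z-x_k\|\le32\chi^2\zeta\le\epsilon_0$, except with probability $e^{-50/14}<0.03$. At the unit vector $\beta_k/\|\beta_k\|$, the quadratic form in (7) is at most
$$\zeta^2+(\zeta+32\chi^2\zeta)^2\le1090\chi^4\zeta^2<\frac{\epsilon_0^2}{2\chi^2}.$$
Hence $z$ is output. The total failure probability is at most $0.05+0.05+0.03$. $\blacksquare$

## Appendix E: Proofs of Theorem 1 and Corollary 1

*Preprocessing.* We use the following matrix Chernoff bound [18]. Let independent positive semidefinite $m\times m$ matrices have norms at most $b$ and expected sum at least $aI$. Then their sum is at least $(a/2)I$, except with probability $me^{-a/(8b)}$.

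Put $\Phi=n_0^{-1/2}[\mathbf c_1,\dots,\mathbf c_{n_0}]$. Since $\|\mathbf c\|^2\le2m$, with probability at least $1-\alpha/2$,
$$(\lambda/2)I\preceq\Phi\Phi^\top\preceq2mI. \tag{16}$$
Let $A_0=GW/\varsigma$. The first $n_0$ received columns, divided by $\sqrt{n_0}$, form a matrix within $q^{-1/2}$ of the rank-$m$ matrix $A_0\Phi$. Its top $m$ left singular vectors $O$ therefore satisfy $\|(I-OO^\top)A_0\Phi\|\le2q^{-1/2}$. By (16) and (8),
$$\|(I-OO^\top)A_0\|\le\sqrt{8/(\lambda q)}\le1/(2\kappa).$$
So (2) holds with $A=O^\top A_0$, and $A$ is independent of the remaining columns.

*Propagation.* For $k\ne l$, we have $\lambda\le1-K_{kl}\le\|x_k-x_l\|^2/2$. Distinct records are therefore more than $12\epsilon_0$ apart. We show by induction that after round $i$, the anchors are within $3\epsilon_0$ of distinct records, including all $(R,i)$-reachable ones.

At the start of round $i$ there are at most $m$ anchors. Each is within $\rho$ of all records and is independent of that round's batches. Every $(R,i)$-reachable record is within $r$ of some anchor.

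Fix an anchor. By the Claim and Hoeffding's inequality, each of the following at most $m+1$ statements fails with probability at most $e^{-n_{\rm rep}/4}$.

- A majority of the runs output only points within $\epsilon_0$ of records.
- For a given record within $r$ of the anchor, a majority of the runs output a point within $\epsilon_0$ of it.

Suppose that all of them hold. Two majorities intersect, so every kept point is within $3\epsilon_0$ of a record. Every record within $r$ of an anchor has a kept point within $\epsilon_0$ of it. The separated subset retains exactly one point for each represented record, which completes the induction. Over all rounds and anchors, the failure probability is at most $2m^3e^{-n_{\rm rep}/4}\le\alpha/2$.

*Resources.* The decoder uses $n_0+h\,n_{\rm rep}(p+2)n$ columns. Since $R\le\rho$ and $3\epsilon_0\le1/\rho$, we have $r^2\le R^2+3$. Each of $T$, $1/\mu$, $1/\gamma$, $n_{\rm rep}$ and $n_0/m$ is at most a fixed power of the base in (8). By (1), condition (8) therefore supplies enough columns when $C_0$ is large. Every step takes time polynomial in $q$ and $u$. This proves Theorem 1.

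*Decoding from the row space.* Assume (16). The reduced row echelon basis of the row space has all its pivots among the first $n_0$ columns. It therefore equals $G'\widehat X$ for an invertible $G'$ that depends only on those columns.

The server whitens this basis using the same columns. The result is $A'\widehat X$, where $A'\Phi\Phi^\top A'^\top=I$. By (16), the singular values of $A'$ lie in $[(2m)^{-1/2},(2/\lambda)^{1/2}]$, and $A'$ is independent of the remaining columns. Apply Theorem 1 to those columns, with $\kappa=2\sqrt{m/\lambda}$ and failure probability $\alpha/2$. $\blacksquare$

## Appendix F: Proof of Theorem 2

A parity column is a known function of $\omega$, $\delta$ and $\theta=\omega^\top t\bmod2\pi$. After averaging over $\delta$, a query is a function $g(\omega,\theta)\in[-1,1]$. Let $\mathbb E_tg$ be its mean given $t$. Let $\mathbb E_*g$ be its mean when $\theta$ is uniform and independent of $\omega$.

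Suppose that the set $\mathcal S=\{t:\mathbb E_tg-\mathbb E_*g>\tau\}$ has probability $P>0$. Draw $t$ and $t'$ independently and uniformly from $\mathcal S$. Parseval's identity in $\theta$ and the Cauchy–Schwarz inequality give
$$\tau^2\le\sum_{l\ne0}\mathbb E_\omega\big|\mathbb E_{t\in\mathcal S}\,e^{\mathrm il\omega^\top t}\big|^2=\mathbb E_{t,t'\in\mathcal S}\sum_{l\ne0}e^{-l^2R^2(1-s)},\qquad s=\frac{t^\top t'}{R^2}.$$
If $s\le a$, the inner sum is at most $3e^{-(1-a)R^2}=3\tau^2/4$. For every $s<1$, comparison with an integral bounds it by $\sqrt{\pi/(1-s)}$.

For $t'$ uniform on the whole sphere, we have $\mathbb E(1-s)^{-1}=(d-2)/(d-3)\le2$ and the cap bound $\Pr(s>a)\le e^{-a^2d/2}$. Restricting $t'$ to $\mathcal S$ multiplies nonnegative expectations by at most $1/P$. Another use of Cauchy–Schwarz gives
$$\frac{\tau^2}4\le\frac{\sqrt{2\pi}}P\,e^{-a^2d/4},\qquad\text{so}\qquad P\le3e^{R^2-a^2d/4}.$$
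The same bound holds for deviations of the opposite sign.

Let the oracle answer $\mathbb E_*g$ whenever this is valid. Fix the decoder's randomness, and consider the queries it makes when given these answers. By a union bound, all the answers are valid except with probability $6n_Qe^{R^2-a^2d/4}$. When they are valid, the decoder returns a list that does not depend on $t$.

A ball of radius $R/2$ meets the sphere of radius $R$ inside a cap of angular radius $\pi/6$. Such a cap has probability at most $e^{-3d/8}$. A union bound over the at most $m^2$ pairs of outputs and offsets completes the proof. $\blacksquare$
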